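\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\G{\mathbb{G}}
\def\bP{\mathbf{P}}
\def\bE{\mathbf{E}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Hc{\mathcal{H}}
\def\Pc{\mathcal{P}}
\def\Ec{\mathcal{E}}
\def\sgn{\operatorname{sgn}}
\def\ep{\hbox{ }\hfill$\Box$}

\begin{document}

\title{The worst-case cost of illiquidity \\ when the order flow is not independent of the price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the illiquid market of Gassiat, Pham and S\^{\i}rbu, in which an asset is quoted only at the jumps of a Poisson process whose intensity $k\lambda(t)$ is not integrable at the horizon. We keep the law of the price and the law of the order flow, and remove only their independence. For an exponential L\'evy price with a Brownian part and finite moments of all real orders, and a CRRA investor with Merton proportion in $(0,1)$, we prove that the largest possible loss relative to the Merton value has exact order $k^{-1/3}$. This order is reached by flows whose future is independent of the joint past of prices and quotes. In the special case of logarithmic utility and Black--Scholes prices, an independent flow costs $O(1/k)$. There we show that the worst loss under a bound $\iota\in[1/k,k]$ on the mutual information between price and flow has exact order $\iota^{1/3}k^{-2/3}$, and that without independence the convergence to the Merton value can fail. The lower bounds rest on a construction of Poisson quotes under which any sufficiently close shadow price yields an exact martingale measure.
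\end{abstract}

\vspace{3mm}
\noindent{\bf Key words:} illiquid markets, dependent order flow, optimal investment, rate of convergence, shadow price, mutual information.

\vspace{3mm}
\noindent{\bf MSC Classification (2020):} 91G10, 60G55, 60G51, 93E20.

\vspace{3mm}
\noindent{\bf JEL Classification:} G11, C61.

\section{Introduction}

A common way to model a thin market is to allow trading only at the jumps of a Poisson process, independent of the price. The law of the price and the frequency of quotes can each be estimated separately. Their independence is a further hypothesis, and a questionable one: a counterparty who chooses to appear at a given moment may know something about the next move of the price.

In this paper, we measure what this hypothesis is worth in the model of Gassiat, Pham and S\^{\i}rbu \cite{GPS}. There, an investor sees and trades an exponential L\'evy asset only at the arrival times of an independent Poisson flow, and these times accumulate at a finite horizon. Theorem 4.1 of \cite{GPS} shows that, for the intensity $k\lambda(t)$, her optimal expected utility tends to the Merton value $V^M$ as $k\to\infty$. We fix both marginal laws, let the joint law vary, and ask what remains of this theorem.

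Investment at Poisson dates was studied by Rogers and Zane \cite{RZ}, Matsumoto \cite{M} and Pham and Tankov \cite{PT}. The expansions in \cite{RZ,M} give a cost of the order of the inverse intensity for CRRA investors in the Black--Scholes model. Some dependence is allowed by Gassiat, Gozzi and Pham \cite{GGP}, through a common regime, and by Gang and Kim \cite{GK}, through a price-dependent intensity. In all these models, the Brownian motion driving the price remains a Brownian motion when the quotes are added to the filtration. Outside this framework, Davis, Ob\l\'oj and Siorpaes \cite{DOS} showed that anticipating partitions can give Brownian motion an arbitrary quadratic variation. Their partitions have no prescribed law. Moreover, a distorted quadratic variation hurts one particular strategy, whereas an investor who knows the joint law may turn the distortion to her advantage. We are not aware of earlier bounds on the optimal utility over all couplings of a price and an order flow.

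Our results are as follows. Take a L\'evy model with a Brownian part and finite price moments of all real orders, and a CRRA utility with Merton proportion in $(0,1)$. Then the worst loss over all couplings has exact order $k^{-1/3}$. The lower bound holds for flows which remain Poisson in the joint filtration, and for an investor who watches the price continuously. It also holds for a class of general utilities in the Black--Scholes model. The matching upper bound, which we prove for CRRA utilities, is achieved by one strategy that makes about $k^{1/3}$ trades and ignores all other quotes. For logarithmic utility in the Black--Scholes model, we describe the whole transition from $k^{-1}$ to $k^{-1/3}$: if the mutual information between price and flow is at most $\iota\in[1/k,k]$, the worst loss has exact order $\iota^{1/3}k^{-2/3}$. Thus one bit, shared among all the quotes, is enough to change the rate to $k^{-2/3}$. In the same model, other couplings send the value to infinity. We determine orders of magnitude, and not the leading constants.

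The main tool, Theorem \ref{thm:shadow}, says that dependence can imitate a bid--ask spread of the size of the price move between two quotes. Several ideas are borrowed. That informed counterparties create a spread goes back to Glosten and Milgrom \cite{GM}, and that they can hide in a process of prescribed law to Kyle \cite{Ky}. Jeanblanc and Song \cite{JS} constructed single random times with a given intensity for which immersion fails; Lemma \ref{lem:flow} produces a whole Poisson process, and prescribes the law of the future price at each of its jumps. Shadow prices and the exponent $2/3$ in $(k^{-1/2})^{2/3}$ come from the theory of transaction costs \cite{CK,JaS}. Our robust strategy uses the rebalancing frequency found for such costs in \cite{ELM}, and the average over shifted grids in Section 5 is a device from volatility estimation \cite{ZMA}.

Section 2 sets up the model. Section 3 constructs the order flows, and Section 4 derives the lower bound. Section 5 proves that it is sharp, and Section 6 shows how convergence can fail.

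\section{The illiquid market model with dependent order flow}

Let $\Omega$ be the space of c\`adl\`ag real paths on $[0,T]$ starting from $0$. We denote by $Y$ the canonical process and by $(\Gc^S_t)$ its natural filtration. The price is $S=e^Y$, and the interest rate is zero. We fix a probability $\P$ under which $Y$ has independent increments and no fixed jump times. We also fix a continuous function $\lambda$ on $[0,T)$ with
\[
\lambda\ge\lambda_0>0,\qquad \int_0^T\lambda(t)\,dt=\infty .
\]
For an integer $k\ge1$, put $\Lambda_k(t)=k\int_0^t\lambda(u)du$, and define $t^+\in(t,T)$ by $\Lambda_k(t^+)=\Lambda_k(t)+1$.

Let $\Pc_k$ be the set of \emph{couplings}: the joint laws $\bP$ of $Y$ and a counting process $N$ such that $Y$ has law $\P$ and $N$ is Poisson with intensity $k\lambda$. The quotes occur at $\tau_0=0$ and at the jump times $\tau_1<\tau_2<\dots$ of $N$, which increase to $T$. The model of \cite{GPS} is the product coupling $\bP^0$. The mutual information $I(\bP)$ is the relative entropy of $\bP$ with respect to $\bP^0$. Let $\G=(\Gc_t)$ be the filtration generated by $(Y,N)$. We call a coupling \emph{exogenous} if $(N_u-N_t)_{t\le u<T}$ is independent of $\Gc_t$ for every $t<T$.

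Discrete and continuous observation of the price correspond to the filtrations
\[
\Fc_n=\sigma(\tau_i,S_{\tau_i}:\ i\le n)\ \subset\ \Hc_n=\sigma(\tau_1,\dots,\tau_n,Y_{\cdot\wedge\tau_n}).
\]
A strategy is an adapted sequence of proportions $\pi_n\in[0,1]$. Its wealth starts from a fixed $X_0>0$ and satisfies
\[
X_{\tau_{n+1}}=X_{\tau_n}\Big(1-\pi_n+\pi_n\frac{S_{\tau_{n+1}}}{S_{\tau_n}}\Big),\qquad X_T=\liminf_n X_{\tau_n}.
\]
The lower limit is a limit wherever we use it. Given a utility function $U$, let $V(\bP)\le V^c(\bP)$ be the suprema of $\bE[U(X_T)]$ over the strategies adapted to $(\Fc_n)$ and to $(\Hc_n)$, respectively. An expectation is $-\infty$ if the negative part is not integrable. Notice that the investor knows $\bP$. The Merton value $V^M$ is the supremum of $\E[U(X_T)]$ over continuous-time strategies with $(\Gc^S_t)$-predictable proportions in $[0,1]$. We write $\tilde U(y)=\sup_{x>0}[U(x)-xy]$.

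From Section 4 on, $S=\Ec(L)$ is the stochastic exponential of a L\'evy process
\[
L_t=bt+cB_t+\int_0^t\!\!\int_{-1}^\infty z\,\big(\mu(du,dz)-\nu(dz)du\big),\qquad c>0,
\]
where $B$ is a Brownian motion and $\mu$ is the jump measure. We shall work under one of the following assumptions.

\vspace{2mm}
\noindent{\bf (H1)} $\E[S_T^q]<\infty$ for all real $q$. For some $\gamma>0$, $U(x)=x^{1-\gamma}/(1-\gamma)$, or $U(x)=\ln x$ if $\gamma=1$. The equation
\begin{equation}\label{foc}
b-\gamma c^2p+\int z\big((1+pz)^{-\gamma}-1\big)\nu(dz)=0
\end{equation}
has a root $p\in(0,1)$, called the Merton proportion.

\vspace{2mm}
\noindent{\bf (H2)} $\nu=0$, $U$ is $C^2$ with $U'>0$, and for some constants $\gamma_1,\gamma_2$,
\[
0<b/c^2<\gamma_1\le -xU''(x)/U'(x)\le\gamma_2,\qquad x>0 .
\]

\noindent{\bf (H0)} $\nu=0$, $U=\ln$, and $p=b/c^2\in(0,1)$.

\begin{Remark}
{\rm Assumption {\bf (H0)} is a special case of the two others, and each of them implies the hypotheses of \cite{GPS} on the price and the utility. An interior proportion is needed for a lower bound: if the optimal proportion is constantly $0$ or $1$, then $V^M$ is reached without rebalancing.}
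\end{Remark}

Below, $C$ denotes a constant which depends only on $\P,U,X_0,T$ and $\lambda$, and may change from line to line.

\section{Order flows with a prescribed martingale measure}

We use the following version of the conditional expectation given $\Gc^S_t$:
\[
\E_t[\xi](\omega)=\int\xi\big(\omega(\cdot\wedge t)+\omega'(\cdot\vee t)-\omega'(t)\big)\,\P(d\omega').
\]
It is jointly measurable in $(t,\omega)$ and in any parameter of $\xi$. For bounded or nonnegative $\xi$, it satisfies the tower property for every $\omega$.

\subsection{Prescribing the law of the price after each quote}

\begin{Lemma}\label{lem:flow}
Let $0<\eta\le1/100$. Let $(\phi^t)_{0\le t<T}$ be a jointly measurable family of functions on $\Omega$ such that
\[
\phi^0=0,\qquad|\phi^t|\le\eta,\qquad\phi^t\ \text{is $\Gc^S_{t^+}$-measurable},\qquad\E_t[\phi^t]=0 .
\]
Then there is an exogenous coupling $\bP\in\Pc_k$ such that, for all $n\ge0$ and all measurable $\xi\ge0$ on $\Omega$,
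\begin{equation}\label{posterior}
\bE[\xi\,|\,\Hc_n]=\E_t[(1+\phi^t)\xi]\big|_{t=\tau_n}.
\end{equation}
For $n\ge1$, the law of $(Y,\tau_n)$ is absolutely continuous with respect to $\P\otimes dt$. If $\phi^t=0$ for $t\ge t_*$, then $I(\bP)\le1600\,\eta^2(1+\Lambda_k(t_*))$.
\end{Lemma}
{\bf Proof.} After the deterministic time change $\Lambda_k$, we may assume that time runs over $[0,\infty)$, that the intensity is $1$, and that $t^+=t+1$.

\vspace{1mm}
\noindent{\it (i) A Volterra equation.} For each $\omega$ and $s\ge0$, let $G(s,\cdot)$ solve
\begin{equation}\label{volterra}
G(s,t)=1+\E_t[\phi^s]-\int_s^tG(s,u)\big(1+\E_t[\phi^u]\big)du,\qquad t\ge s .
\end{equation}
The kernel is bounded, so Picard iteration gives a unique locally bounded solution. It is jointly measurable, $G(s,t)$ is $\Gc^S_t$-measurable, $|G(s,t)|\le2e^{2(t-s)}$, and $G(s,s)=1$.

Let $s\le r\le t$ and apply $\E_r$ to (\ref{volterra}). For $u>r$, condition first at time $u$ and use $\E_u[\phi^u]=0$. This gives $\E_r[G(s,t)]=G(s,r)-\int_r^t\E_r[G(s,u)]du$, hence
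\begin{equation}\label{expo}
\E_r[G(s,t)]=e^{-(t-r)}G(s,r).
\end{equation}

\noindent{\it (ii) Positivity.} Fix $\omega$ and $s$, write $\underline t=s\vee(t-1)$, and set
\[
M(t)=1+\phi^s-\int_s^tG(s,u)(1+\phi^u)du,\qquad
A(t)=2\eta\,1_{\{t<s+1\}}+2\eta\int_{\underline t}^t|G(s,u)|du .
\]
Since $\E_t[\phi^u]=\phi^u$ for $t\ge u+1$, we have $|G(s,t)-M(t)|\le A(t)$. Let $\hat t=\inf\{t\ge s:A(t)\ge M(t)/2\}$. On $[s,\hat t)$ we have $0<M/2<G(s,\cdot)<3M/2$, and so
\begin{equation}\label{decay}
-2M\le M'\le-M/3\qquad\text{a.e.}
\end{equation}
For finite $t\in[s,\hat t]$, it follows that $M(t)>0$ and $M(\underline t)\le e^2M(t)$. The indicator and the integral in $A(t)$ are then both at most $M(\underline t)/(1-\eta)$. Therefore
\begin{equation}\label{close}
A(t)\le\frac{4e^2\eta}{1-\eta}M(t)\le30\eta M(t)<M(t)/2 .
\end{equation}
If $\hat t$ were finite, right-continuity would give $A(\hat t)\ge M(\hat t)/2$, a contradiction. Thus (\ref{decay}) and (\ref{close}) hold on $[s,\infty)$, $G>0$, and $M(t)\to0$ as $t\to\infty$.

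\vspace{1mm}
\noindent{\it (iii) The coupling.} By (ii),
\[
K_\omega(s,t)=G(s,t)\frac{1+\phi^t}{1+\phi^s},\qquad t>s,
\]
is a probability density, with survival function $M(t)/M(s)$. Draw $\omega$ from $\P$ and, given $\omega$, let $(\tau_n)$ be the Markov chain with kernel $K_\omega$ started from $0$. This defines $\bP$. The density of $(Y,\tau_1,\dots,\tau_n)$ with respect to $\P\otimes dt_1\cdots dt_n$ telescopes to
\begin{equation}\label{density}
(1+\phi^{t_n})\prod_{i=1}^nG(t_{i-1},t_i),\qquad0=t_0<t_1<\dots<t_n .
\end{equation}
The product is $\Gc^S_{t_n}$-measurable and $\E_{t_n}[1+\phi^{t_n}]=1$. Bayes' formula then gives (\ref{posterior}).

Next, let $t_n\le r<t_{n+1}<\dots<t_{n+m}$. Condition the density of the first $n+m$ quotes successively at $t_{n+m},\dots,t_{n+1},r$. By (\ref{expo}), the result is
\[
\Big(G(t_n,r)\prod_{i=1}^nG(t_{i-1},t_i)\Big)\,e^{-(t_{n+m}-r)} .
\]
The first factor depends only on prices and quotes up to time $r$. The second is the density of the first $m$ points after $r$ of a unit Poisson process. So the quotes after $r$ form a Poisson process independent of $\Gc_r$. The case $r=0$ shows that $\bP\in\Pc_k$, and the general case that $\bP$ is exogenous.

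\vspace{1mm}
\noindent{\it (iv) The information.} By the chain rule, $I(\bP)=\sum_{n\ge0}\bE[D(\tau_n)]$, where $D(s)$ is the relative entropy of $K_\omega(s,t)dt$ with respect to $e^{-(t-s)}dt$. For $s\ge t_*$ these laws coincide. In general, the hazard rate $\rho(t)=G(s,t)(1+\phi^t)/M(t)$ satisfies $|\rho-1|\le32\eta$ by (\ref{close}). Since $\rho\ln\rho-\rho+1\le(\rho-1)^2$,
\[
D(s)=\int_s^\infty(\rho\ln\rho-\rho+1)(t)\,e^{-\int_s^t\rho}\,dt\le\frac{(32\eta)^2}{1-32\eta}\le1600\,\eta^2 .
\]
The expected number of $n\ge0$ with $\tau_n<t_*$ is at most $1+\Lambda_k(t_*)$, which ends the proof. \ep

\subsection{From a shadow price to an order flow}

We now show that a measure which misprices the asset by a small fraction of its typical move between two quotes is an exact martingale measure for some order flow.

\begin{Theorem}\label{thm:shadow}
Let $Z>0$ be a random variable on $\Omega$ with $\E[Z]=\E[ZS_T]=1$. Put $\Q=Z\cdot\P$ and $\tilde S_t=\E^\Q[S_T|\Gc^S_t]$. Assume that, for some $0<\delta\le1/300$ and every $t<T$,
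\begin{equation}\label{spread}
|\tilde S_t-S_t|\le\delta\,\E^\Q\big[\,|\tilde S_{t^+}-S_t|\ \big|\ \Gc^S_t\big]\qquad a.s.
\end{equation}
Then there is an exogenous coupling $\bP\in\Pc_k$ such that $(S_{\tau_n})$ is an $(\Hc_n)$-martingale under $Z\cdot\bP$. For this coupling and every increasing concave $U$,
\begin{equation}\label{dual}
V^c(\bP)\le\E[\tilde U(yZ)]+yX_0,\qquad y>0 .
\end{equation}
If $\tilde S_t=S_t$ a.s.\ for all $t\ge t_*$, we can also ensure that $I(\bP)\le14400\,\delta^2(1+\Lambda_k(t_*))$.
\end{Theorem}
{\bf Proof.} Let $\Xi^t=\E_{t^+}[Z(S_T-S_t)]$, with the value $0$ where the integral does not converge absolutely. Put
\[
\zeta^t=\sgn\Xi^t,\qquad d_t=\E_t[|\Xi^t|],\qquad m_t=\E_t[\Xi^t]\ \text{ on }\{d_t<\infty\}.
\]
After multiplication by $\E_t[Z]$, condition (\ref{spread}) reads $|m_t|\le\delta d_t$ a.s. Define
\[
\phi^t=-\,m_t\,\frac{\zeta^t-\E_t[\zeta^t]}{d_t-m_t\E_t[\zeta^t]}\qquad\text{on }\{0<d_t<\infty,\ |m_t|\le\delta d_t\},
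\]
and $\phi^t=0$ elsewhere. Under the last assumption of the theorem, $m_t=0$ a.s.\ for $t\ge t_*$, and we take $\phi^t=0$ for these $t$. We have $m_0=0$ and $|\phi^t|\le2\delta/(1-\delta)\le3\delta$. Hence Lemma \ref{lem:flow} applies with $\eta=3\delta$, and provides $\bP$ and the bound on $I(\bP)$.

By construction, $\E_t[(1+\phi^t)\Xi^t]=0$ a.s.\ for each $t$. Since $\phi^t$ is $\Gc^S_{t^+}$-measurable, this means
\[
\E_t[(1+\phi^t)ZS_T]=S_t\,\E_t[(1+\phi^t)Z]\qquad a.s.
\]
By the absolute continuity in Lemma \ref{lem:flow}, we may substitute $t=\tau_n$. Then (\ref{posterior}) gives $\bE[ZS_T|\Hc_n]=S_{\tau_n}\bE[Z|\Hc_n]$, which proves the martingale property. Every wealth process is therefore a nonnegative martingale under $Z\cdot\bP$. It converges, and $\bE[ZX_T]\le X_0$. We obtain (\ref{dual}) by taking expectations in $U(X_T)\le\tilde U(yZ)+yZX_T$. \ep

\begin{Remark}
{\rm The right-hand side of (\ref{dual}) has the form of the supersolution used in \cite{GPS}, where $Z$ is a martingale density for $S$. Here $Z$ need only be a martingale density for a nearby process $\tilde S$, as in a market with transaction costs.}
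\end{Remark}

\section{A lower bound for the cost of illiquidity}

We can now state our main lower bound.

\begin{Theorem}\label{thm:lower}
Assume {\bf (H1)} or {\bf (H2)}. There exist $c_*>0$ and $k_0$ such that, for all $k\ge k_0$ and $\iota\in[1/k,k]$, some exogenous coupling $\bP\in\Pc_k$ satisfies
\[
I(\bP)\le\iota\qquad\text{and}\qquad V(\bP)\le V^c(\bP)\le V^M-c_*\,\iota^{1/3}k^{-2/3}.
\]
In particular, $\iota=k$ gives a loss of at least $c_*k^{-1/3}$.
\end{Theorem}

We shall perturb the optimal martingale measure so that $S$ remains a martingale only along a grid of $n$ dates. This lowers the dual value by order $1/n$, and misprices the asset by order $n^{-3/2}$. The proof has three steps.

\vspace{2mm}
\noindent{\bf Step 1}: we recall the solution of the Merton problem; see \cite{Ka} for the L\'evy case.

Under {\bf (H1)}, put $X^*=X_0\Ec(pL)$, $y=\E[(X^*_T)^{-\gamma}]$, $Z^*=(X_T^*)^{-\gamma}/y$ and $\Q^*=Z^*\cdot\P$. By Girsanov's theorem, $L$ is a $\Q^*$-L\'evy process, with Brownian motion $W_t=B_t+\gamma pct$ and L\'evy measure $(1+pz)^{-\gamma}\nu(dz)$. It is square integrable, and it is a martingale by (\ref{foc}). Thus
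\begin{equation}\label{factor}
S_t=e^{cW_t-c^2t/2}J_t,\qquad X^*_t=X_0\,e^{pcW_t-p^2c^2t/2}J'_t,
\end{equation}
where $J$ and $J'$ are exponential L\'evy martingales under $\Q^*$, independent of $W$. In this case we put $\gamma_1=\gamma$.

Under {\bf (H2)}, put $W_t=B_t+bt/c$, $Z^*=\exp(-\frac bcW_T+\frac{b^2}{2c^2}T)$ and $\Q^*=Z^*\cdot\P$. The first formula in (\ref{factor}) holds with $J=1$. Choose $y$ so that $X_T^*=(U')^{-1}(yZ^*)$ has $\Q^*$-mean $X_0$, and write the associated $\Q^*$-martingale as $X^*_t=f(t,W_t)$. The proportion held in the asset is $f_w/(cf)$, and
\begin{equation}\label{elastic}
0<\frac b{c^2\gamma_2}\le\frac{f_w}{cf}\le\frac b{c^2\gamma_1}<1 .
\end{equation}
Indeed, these bounds hold at time $T$ by {\bf (H2)}, and the heat semigroup preserves them. In particular $f(T,w)\le Ce^{c|w|}$. So $f$ is smooth on $[0,T/2]\times\mathbb R$, and its first three $w$-derivatives are bounded there by $Ce^{c|w|}$.

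In both cases, $U'(X_T^*)=yZ^*$, $X^*$ is a square integrable $\Q^*$-martingale, and all wealth processes are $\Q^*$-supermartingales. Fenchel's inequality then gives
\begin{equation}\label{merton}
V^M=\E[U(X_T^*)]=\E[\tilde U(yZ^*)]+yX_0 .
\end{equation}
We write $\E^*$ for the expectation under $\Q^*$.

\vspace{2mm}
\noindent{\bf Step 2}: we perturb $\Q^*$. Fix $n\ge1$ and $\theta\in(0,1/4]$. Put
\[
\Delta=\frac T{2n},\qquad t_j=j\Delta,\qquad s=c\sqrt\Delta,\qquad\Gamma_j=\frac{W_{t_{j+1}}-W_{t_j}}{\sqrt\Delta},
\]
and $\varphi(x)=\cos(x-s/2)-e^{-1/2}\cos(s/2)$. This function is $1$-Lipschitz and bounded by $2$. For a standard Gaussian variable $\Gamma$,
\begin{equation}\label{trig}
\E[\varphi(\Gamma+u)]=2e^{-1/2}\sin\frac u2\,\sin\frac{s-u}2,
\end{equation}
which vanishes at $u=0$ and at $u=s$. Define
\[
\kappa_j=\E^*[\varphi(\Gamma_j)X^*_{t_{j+1}}|\Gc^S_{t_j}],\qquad a_j=\frac\theta n\sgn\kappa_j,\qquad R=\prod_{j=0}^{n-1}\big(1+a_j\varphi(\Gamma_j)\big).
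\]
The partial products form a $\Q^*$-martingale. They lie in $[1-2\theta,e^{2\theta}]\subset[1/2,2]$, and their increments are at most $4\theta/n$ in absolute value. By Burkholder's inequality,
\begin{equation}\label{R4}
\E^*[(R-1)^4]^{1/2}\le C\theta^2/n .
\end{equation}
We set $Z=Z^*R$, $\Q=Z\cdot\P$ and $\tilde S_t=\E^\Q[S_T|\Gc^S_t]$.

\begin{Lemma}\label{lem:spread}
We have $\tilde S_t=S_t$ for $t=0$ and for $t\ge T/2$. For all $t$, $|\tilde S_t-S_t|\le\varepsilon S_t$ a.s., where $\varepsilon=2\theta s/n$.
\end{Lemma}
{\bf Proof.} Let $j<n$, $t\in[t_j,t_{j+1}]$ and $u=c(t_{j+1}-t)/\sqrt\Delta\in[0,s]$. By Bayes' formula, (\ref{factor}) and the Cameron--Martin formula,
\[
\frac{\E^\Q[S_{t_{j+1}}|\Gc^S_t]}{S_t}=\frac{1+a_j\E^*[\varphi(\Gamma_j+u)|\Gc^S_t]}{1+a_j\E^*[\varphi(\Gamma_j)|\Gc^S_t]}.
\]
At $t=t_j$ this ratio equals $1$, by (\ref{trig}). As $R$ is known at time $T/2$, the process $S$ is a $\Q$-martingale on the time set $\{t_0,\dots,t_{n-1}\}\cup[T/2,T]$. Hence $\tilde S=S$ on this set, and the ratio above is $\tilde S_t/S_t$. Its denominator is at least $1/2$, and differs from its numerator by at most $\theta s/n$. \ep

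\begin{Lemma}\label{lem:gain}
There exist $\kappa>0$ and $n_0$ such that, for $n\ge n_0$ and $\theta\in(0,1/4]$,
\[
\E[\tilde U(yZ)]+yX_0\le V^M-\frac{\kappa\theta-C\theta^2}n .
\]
\end{Lemma}
{\bf Proof.} With $x(v)=(U')^{-1}(v)$, we have $\tilde U'(v)=-x(v)$ and $0\le v\tilde U''(v)\le x(v)/\gamma_1$. Also $x(rv)\le2^{1/\gamma_1}x(v)$ for $r\ge1/2$. Since $R\in[1/2,2]$, Taylor's formula gives
\[
\tilde U(yZ^*R)\le\tilde U(yZ^*)-yZ^*X_T^*(R-1)+CZ^*X_T^*(R-1)^2 .
\]
We take expectations, and use (\ref{merton}), (\ref{R4}) and the Cauchy--Schwarz inequality:
\[
\E[\tilde U(yZ)]+yX_0\le V^M-y\big(\E^\Q[X_T^*]-X_0\big)+C\theta^2/n .
\]
By the choice of $a_j$, $\E^\Q[X^*_{t_{j+1}}|\Gc^S_{t_j}]=X^*_{t_j}+\theta|\kappa_j|/n$. After $T/2$, $X^*$ is a $\Q$-martingale. Therefore
\[
\E^\Q[X_T^*]-X_0=\frac\theta n\,\E^\Q\sum_{j<n}|\kappa_j|\ \ge\ \frac\theta{2n}\,\E^*\sum_{j<n}|\kappa_j| .
\]
The last expectation does not depend on $\theta$. It remains to show that it has a positive limit as $n\to\infty$.

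Under {\bf (H1)}, (\ref{factor}) gives $\kappa_j=X^*_{t_j}\E[\varphi(\Gamma+ps)]$. By (\ref{trig}), the limit is $X_0\,p(1-p)c^2T/(4\sqrt e)>0$.

Under {\bf (H2)}, Gaussian integration by parts gives $\E[\Gamma\varphi(\Gamma)]=e^{-1/2}\sin(s/2)$ and $\E[\Gamma^2\varphi(\Gamma)]=-e^{-1/2}\cos(s/2)$. Expanding $f(t_{j+1},\cdot)$ to second order around $W_{t_j}$, we find
\[
\kappa_j=\frac\Delta{2\sqrt e}(cf_w-f_{ww})(t_{j+1},W_{t_j})+O\big(\Delta^{3/2}e^{c|W_{t_j}|}\big).
\]
So the limit is $\frac1{2\sqrt e}\int_0^{T/2}\E^*|(cf_w-f_{ww})(t,W_t)|\,dt$. If it were zero, then $f(t,w)=\alpha+\alpha'e^{cw}$ for some $t$ and some constants $\alpha,\alpha'$. The ratio $f_w/(cf)$ would then tend to $0$ or $1$ as $w\to\infty$, contradicting (\ref{elastic}). \ep

\vspace{2mm}
\noindent{\bf Step 3}: we choose $n$ so that the mispricing can be absorbed by the timing of the quotes.

\vspace{1mm}
\noindent{\bf Proof of Theorem \ref{thm:lower}.} Take $n=\lceil(k^2/\iota)^{1/3}\rceil\ge k^{1/3}$, and put
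\begin{equation}\label{h}
h=\frac1k\min\Big(\frac T4,\ \frac1{\max_{[0,3T/4]}\lambda}\Big),\qquad
\delta=\frac{16\,\varepsilon}{c\sqrt h}.
\end{equation}
Then $t+h\le t^+$ for $t<T/2$. Moreover $\delta\le C\theta\sqrt{k/n^3}\le C\theta\sqrt{\iota/k}$, so $\delta\le1/300$ when $\theta$ is below a constant independent of $k$ and $\iota$.

Let $t<T/2$. By (\ref{factor}) and Jensen's inequality, for $k$ large,
\[
\E^*\big[|S_{t+h}/S_t-1|\,\big|\,\Gc^S_t\big]\ge\E^*|e^{cW_h-c^2h/2}-1|\ge c\sqrt h/2,
\]
because the middle term is equivalent to $c\sqrt{2h/\pi}$ as $h\to0$. We now use that $\tilde S$ is a $\Q$-martingale, that $R\in[1/2,2]$, and Lemma \ref{lem:spread}:
\[
\E^\Q\big[|\tilde S_{t^+}-S_t|\,\big|\,\Gc^S_t\big]\ge\frac14\E^*\big[|\tilde S_{t+h}-S_t|\,\big|\,\Gc^S_t\big]\ge\frac{S_t}4\Big(\frac{c\sqrt h}2-\varepsilon\Big)\ge\frac{c\sqrt h}{16}S_t=\frac{\varepsilon S_t}\delta .
\]
Thus (\ref{spread}) holds for $t<T/2$, and it is trivial for $t\ge T/2$. Theorem \ref{thm:shadow} with $t_*=T/2$ and Lemma \ref{lem:gain} give, for $k$ large, an exogenous coupling with
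\[
I(\bP)\le C\delta^2k\le C\theta^2\iota,\qquad V^c(\bP)\le V^M-\frac{\kappa\theta-C\theta^2}n .
\]
Fix $\theta$ so small that, in addition, $C\theta^2\le\min(1,\kappa\theta/2)$. Since $n\le2(k^2/\iota)^{1/3}$, the theorem follows. \ep

\section{Sharpness of the lower bound}

\begin{Theorem}\label{thm:upper}
{\bf (1)} Assume {\bf (H1)}. For each $k$ there is an $(\Fc_n)$-adapted strategy, with at most $\lceil k^{1/3}\rceil$ trades, such that
\[
\bE[U(X_T)]\ge V^M-Ck^{-1/3}\qquad\text{for all }\bP\in\Pc_k .
\]
{\bf (2)} Assume {\bf (H0)}. If $\iota\in[1/k,k]$, $\bP\in\Pc_k$ and $I(\bP)\le\iota$, then $V(\bP)\ge V^M-C\iota^{1/3}k^{-2/3}$.
\end{Theorem}

Together with Theorem \ref{thm:lower}, this gives the exact orders.

\begin{Corollary}
As $k\to\infty$,
\begin{align*}
\sup_{\bP\in\Pc_k}\big(V^M-V(\bP)\big)&\asymp k^{-1/3}&&\text{under {\bf (H1)}},\\
\sup_{\bP\in\Pc_k,\ I(\bP)\le\iota}\big(V^M-V(\bP)\big)&\asymp\iota^{1/3}k^{-2/3}&&\text{under {\bf (H0)}, uniformly in }\iota\in[1/k,k].
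\end{align*}
The same holds with $V^c$ in place of $V$, and with the suprema restricted to exogenous couplings.
\end{Corollary}

\subsection{Grid strategies and arbitrary couplings}

Let $\sigma(t)$ be the first quote at or after $t$, so that $\sigma(0)=0$, and put $\sigma(T)=T$. Under every coupling,
\begin{equation}\label{tail}
\bP[\sigma(t)-t\ge u]\le e^{-k\lambda_0u},\qquad u\ge0 .
\end{equation}
Given $0=t_0<\dots<t_n=T$, the \emph{grid strategy} resets the proportion to $p$ at the quotes $\sigma(t_j)$, $j<n$, and makes no other trade. Put
\[
g(u)=\ln(1-p+pe^u),\qquad\xi_j=Y_{t_{j+1}}-Y_{t_j},\qquad e_j=Y_{\sigma(t_j)}-Y_{t_j},
\]
so that $e_0=e_n=0$. The quotes accumulate at $T$ and $Y_{T-}=Y_T$ a.s. Hence
\begin{equation}\label{logX}
\ln X_T=\ln X_0+\sum_{j<n}g(\xi_j+e_{j+1}-e_j).
\end{equation}
We shall use that $g(0)=0$, $g'(0)=p$ and $0\le g''\le1/4$. We also write
\[
O_j(u)=\sup\{|Y_t-Y_{t_j}|:\ t_j\le t\le(t_j+u)\wedge T\}.
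\]

\noindent{\bf Proof of Theorem \ref{thm:upper} (1).} Take $n=\lceil k^{1/3}\rceil$ and $t_j=jT/n$. Let $\bar X=X_0\exp\sum_jg(\xi_j)$ be the wealth of an investor who could trade exactly at the dates $t_j$.

We first compare $\bar X$ with $X_T^*$. For real $q$, the derivatives of $e^{qg}$ have at most exponential growth, and $Y$ has all exponential moments. Dynkin's formula, applied twice, gives $\E[e^{qg(Y_t)}]=1+t\psi(q)+O(t^2)$, where
\[
\psi(q)=qpb+\tfrac12q(q-1)p^2c^2+\int\big((1+pz)^q-1-qpz\big)\nu(dz).
\]
Since $\E[(X_T^*)^q]=X_0^qe^{T\psi(q)}$, we obtain $\E[\bar X^q]=\E[(X_T^*)^q]+O(1/n)$. The same argument applied to $g$ gives $\E[\ln\bar X]=\E[\ln X_T^*]+O(1/n)$. So every moment of $\bar X$ is bounded in $n$, and
\begin{equation}\label{gridloss}
\E[U(\bar X)]\ge V^M-C/n .
\end{equation}

We next compare $X_T$ with $\bar X$. By convexity of $g$ and summation by parts in (\ref{logX}),
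\[
\ln\frac{X_T}{\bar X}\ge\sum_{j=1}^{n-1}e_j\big(g'(\xi_{j-1})-g'(\xi_j)\big)\ge-D,\qquad D=\frac14\sum_{j=1}^{n-1}|e_j|\big(|\xi_{j-1}|+|\xi_j|\big).
\]
Also $X_T\ge X_0S_T^p$, because $g(u)\ge pu$. When $X_T<\bar X$, we apply the mean value theorem to $u\mapsto U(e^u)$, whose derivative is monotone. In all cases,
\begin{equation}\label{Udiff}
U(\bar X)-U(X_T)\le D\big(\bar X^{1-\gamma}+(X_0S_T^p)^{1-\gamma}\big).
\end{equation}

It remains to bound $D$ under an arbitrary coupling. As $Y$ is a L\'evy process with a finite third moment, $\E[O_j(u)^2]+\E[O_j(u)^3]\le Cu$ for all $u>0$. We have $|\xi_j|\le O_j(u)+|\xi_j'|$, where $\xi'_j=Y_{t_{j+1}}-Y_{(t_j+u)\wedge t_{j+1}}$. Both $\xi_{j-1}$ and $\xi_j'$ are independent of $O_j(u)$. Hence
\[
\big\|O_j(u)(|\xi_{j-1}|+|\xi_j|)\big\|_{3/2}\le C\big(u^{2/3}+\sqrt{u/n}\big).
\]
For $u=m/k$ with $m\ge1$, this is at most $Cmk^{-2/3}$. On the event $\{m-1\le k(\sigma(t_j)-t_j)<m\}$ we have $|e_j|\le O_j(m/k)$. H\"older's inequality with $\frac34=\frac23+\frac1{12}$ and (\ref{tail}) then yield
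\[
\|D\|_{4/3}\le Cnk^{-2/3}\sum_{m\ge1}m\,e^{-\lambda_0(m-1)/12}\le Ck^{-1/3}.
\]
The second factor in (\ref{Udiff}) is bounded in $L^4$. We conclude by H\"older's inequality and (\ref{gridloss}). \ep

\subsection{Couplings with small mutual information}

\begin{Lemma}\label{lem:immersed}
Assume {\bf (H0)}, and let $\bP\in\Pc_k$ be such that $B$ is a $\G$-Brownian motion. Then $V^c(\bP)\le V^M$, and a grid strategy of mesh at most $\Delta$ satisfies $\bE[\ln X_T]\ge V^M-C(\Delta+1/k)$.
\end{Lemma}
{\bf Proof.} Any strategy defines a $\G$-predictable proportion $\pi_t\in[0,1]$ in continuous time, and It\^o's formula gives
\[
V^M-\bE[\ln X_T]=\frac{c^2}2\,\bE\int_0^T(\pi_t-p)^2dt\ \ge\ 0 .
\]
For a grid strategy, $\pi_t=g'(Y_t-Y_{\rho(t)})$, where $\rho(t)$ is the last reset before $t$. So $|\pi_t-p|\le|Y_t-Y_{\rho(t)}|/4$. If $t\ge\Delta+u$, the interval $[t-\Delta-u,t-u]$ contains a grid point. Hence $\bP[t-\rho(t)>\Delta+u]\le e^{-k\lambda_0u}$ by (\ref{tail}). The oscillation of $Y$ over an interval of length $u$ has fourth moment at most $Cu^2$. Splitting according to the value of $t-\rho(t)$ and using the Cauchy--Schwarz inequality, we get
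\[
\bE[(Y_t-Y_{\rho(t)})^2]\le C\sum_{m\ge1}(\Delta+m/k)\,e^{-\lambda_0(m-1)/2}\le C(\Delta+1/k).
\]
\ep

\vspace{2mm}
We need two standard facts about entropy. First, if $P$ has relative entropy $H$ with respect to $P'$, then
\begin{equation}\label{hellinger}
|E_PF-E_{P'}F|\le\big(\|F\|_{L^2(P)}+\|F\|_{L^2(P')}\big)\sqrt H .
\end{equation}
To see this, factor the difference of the densities as $(\sqrt f-\sqrt{f'})(\sqrt f+\sqrt{f'})$, and use $\int(\sqrt f-\sqrt{f'})^2\le H$.

Second, let $N^i$ be the configuration of jumps of $N$ in the cell $[iT/k,(i+1)T/k)$, for $0\le i<k$. Write $N^A=(N^i)_{i\in A}$, and let $\iota_i=I(Y;N^i\,|\,N^0,\dots,N^{i-1})$ be the conditional mutual informations under $\bP$. Then
\begin{equation}\label{superadd}
\sum_i\iota_i=I(\bP),\qquad I(Y;N^A)\le\sum_{i\in A}\iota_i .
\end{equation}
Both follow from the chain rule. For the inequality, notice that the $N^i$ are independent. So for $A'\subset\{0,\dots,i-1\}$ we have $I(Y;N^i|N^{A'})=I((Y,N^{A'});N^i)$, which increases with $A'$.

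\vspace{2mm}
\noindent{\bf Proof of Theorem \ref{thm:upper} (2).} Let $r=\lceil(k\iota)^{1/3}\rceil\le k$. For $v\in\{1,\dots,r\}$, consider the grid made of $0$, $T$, and the points $iT/k$ with $0<i<k$ and $i\equiv v$ modulo $r$. Let $X^v_T$ be the terminal wealth of its strategy. Each grid has mesh at most $rT/k$, and the $r$ grids have $k-1+r\le2k$ intervals in total. Lemma \ref{lem:immersed} applies to the product coupling, and gives
\begin{equation}\label{indep}
\bE^0[\ln X_T^v]\ge V^M-Cr/k .
\end{equation}

Put $g_2(u)=g(u)-pu$, so that $|g_2'(u)|\le|u|/4$. With the notation of (\ref{logX}) for the grid $v$,
\[
\ln X^v_T=\Big(\ln X_0+pY_T+\sum_jg_2(\xi_j)\Big)+\sum_jF^v_j,\qquad F^v_j=g_2(\xi_j+e_{j+1}-e_j)-g_2(\xi_j).
\]
The bracket depends only on $Y$, so it has the same mean under $\bP$ and $\bP^0$. Write $F_j^v=\sum_{m\ge1}F^v_{j,m}$, where $F^v_{j,m}$ is the product of $F_j^v$ with the indicator of
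\[
\Big\{m-1\le\frac kT\max\big(\sigma(t_j)-t_j,\ \sigma(t_{j+1})-t_{j+1}\big)<m\Big\}.
\]
With $O=O_j(mT/k)+O_{j+1}(mT/k)$, we have $|F^v_{j,m}|\le O(|\xi_j|+O)/4$. Gaussian moment bounds, H\"older's inequality and (\ref{tail}) show that, under every coupling,
\begin{equation}\label{F2}
\|F^v_{j,m}\|_2\le C\,m\,e^{-\lambda_0Tm/4}\,\frac{\sqrt r}k .
\end{equation}

The variable $F^v_{j,m}$ is a function of $Y$ and of $N^{A}$, for a deterministic set $A=A^v_{j,m}$. This set consists of the first $m$ cells (or all remaining cells, if fewer) after each of the points $t_j,t_{j+1}$ that differs from $0$ and $T$. An interior point $iT/k$ belongs to one grid, and to two of its intervals. So, for fixed $m$, a given cell belongs to $A^v_{j,m}$ for at most $2m$ pairs $(v,j)$. By (\ref{superadd}) and the Cauchy--Schwarz inequality,
\[
\sum_{v,j}I\big(Y;N^{A^v_{j,m}}\big)^{1/2}\le(2k)^{1/2}(2m\iota)^{1/2}.
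\]
We apply (\ref{hellinger}) to the laws of $(Y,N^{A^v_{j,m}})$ under $\bP$ and $\bP^0$, use (\ref{F2}), and sum over $v$, $j$ and $m$:
\[
\frac1r\sum_{v=1}^r\big|\bE[\ln X_T^v]-\bE^0[\ln X^v_T]\big|\le\frac Cr\cdot\frac{\sqrt r}k\cdot\sqrt{k\iota}=C\sqrt{\frac\iota{kr}} .
\]
With (\ref{indep}), this gives
\[
V(\bP)\ge\frac1r\sum_{v=1}^r\bE[\ln X_T^v]\ge V^M-C\Big(\frac rk+\sqrt{\frac\iota{kr}}\Big).
\]
The result follows, since $(k\iota)^{1/3}\le r\le2(k\iota)^{1/3}$. \ep

\section{Convergence without independence}

Independence has two consequences in the joint filtration: $B$ remains a Brownian motion, and $N$ remains a Poisson process. Under {\bf (H0)}, the first one is enough for the convergence theorem of \cite{GPS}, while the second one is not.

\begin{Proposition}
Assume {\bf (H0)}.

\noindent{\bf (1)} If $B$ is a $\G$-Brownian motion under $\bP\in\Pc_k$, then $0\le V^M-V(\bP)\le C/k$.

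\noindent{\bf (2)} There are exogenous couplings $\bP_k\in\Pc_k$ with $\liminf_k V(\bP_k)/\sqrt k>0$.
\end{Proposition}
{\bf Proof.} Part (1) is Lemma \ref{lem:immersed} with $\Delta=T/k$.

For part (2), put $\ell=2/(k\lambda_0)$, $q=\lfloor T/(4\ell)\rfloor$ and $A=\bigcup_{i=1}^q[(2i-1)\ell,2i\ell)\subset(0,T/2)$. With $h$ as in (\ref{h}), let $\bP_k$ be the coupling given by Lemma \ref{lem:flow} for
\[
\phi^t=\frac1{100}\,1_A(t)\,\sgn(B_{t+h}-B_t).
\]
By (\ref{posterior}), $\bE[B_T|\Hc_n]=B_{\tau_n}+\beta1_A(\tau_n)$, where $\beta=\sqrt{2h/\pi}/100$. Optional sampling of this closed martingale gives
\[
\bE[B_{\sigma(t)}]=-\beta\,\bP_k[\sigma(t)\in A],\qquad t<T .
\]
By (\ref{tail}), the last probability is at least $1-e^{-2}$ for $t=(2i-1)\ell$, and at most $e^{-2}$ for $t=2i\ell$. Invest all the wealth in the asset from $\sigma((2i-1)\ell)$ to $\sigma(2i\ell)$, for $1\le i\le q$, and nothing at other times. This strategy is $(\Fc_n)$-adapted, and
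\[
\bE[\ln X_T]\ge\ln X_0-|b-c^2/2|\,T+c\,q\beta\,(1-2e^{-2}).
\]
Since $q\beta$ has order $\sqrt k$, the proof is complete. \ep

\end{document}
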